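# Equilibria versus Infinite Interconnection: A Lower Bound for Mexican Sombrero Energy Shaping of Knotted Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mexican sombrero energy shaping stabilizes a planar periodic orbit by means of an interconnection matrix that is infinite on the orbit. We show how far the method extends to arbitrary closed orbits in three dimensions. Consider a smooth closed loop with $N$ equilibria, all nondegenerate, and a radially unbounded sombrero with bounded critical set. Suppose that the other points of infinite interconnection can be enclosed in disjoint handlebodies of genus at most $h\ge1$ that avoid the orbit. For every $t\ge2$ we give a knotted orbit for which $N+2h\ge 2t-1$, whatever the plant. For the fully actuated plant the bound is attained up to an additive constant four, both with $h=1$ and with $N=1$. It follows that a dissipative flow with finitely many recurrent orbits can be forced to have arbitrarily many equilibria by the knot type of one attracting orbit. A regional version of the obstruction occurs in the induction motor, arbitrarily close to the orbit of field-oriented control.

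**Keywords:** passivity-based control, orbital stabilization, topological obstructions, knots.

## 1. Introduction

Yi, Ortega, Wu and Zhang [1] adapted interconnection and damping assignment passivity-based control (IDA-PBC) to periodic motions. They assign an energy function whose minimum is the desired orbit, a Mexican sombrero. The gradient vanishes on the orbit while the state keeps moving, so the interconnection must be infinite there [1, Remark 2]. Their orbit is a Jordan curve in a coordinate plane, and their general results are local. For the induction motor they obtain almost global convergence. Singular port-Hamiltonian systems and pumping-and-damping designs have since been developed in [2, 3].

It is natural to ask for almost global designs for every closed orbit. Some obstructions are known. Convergence to a closed curve in $\mathbb R^n$ cannot be global, and index arguments force an equilibrium of any dissipative closed loop; see [4, 5] for obstructions of this kind. An invariant knot can force further invariant sets [6]. The closest quantitative result is due to Lipton [7]. He shows that the electric potential of a knot of tunnel number $t$, assumed to be a Morse function, has at least $2t+1$ critical points in $\mathbb R^3$.

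Counting critical points does not bound the number of equilibria in the setting of [1]. A designer who accepts infinite interconnection on the orbit may accept it elsewhere, and then critical points need not be equilibria. This freedom can reduce $2t+1$ equilibria to one (Remark 3). When additional closed orbits are allowed, the theorems of Morgan [8] and Wada [9] say when a Morse–Smale flow can have no equilibrium at all. We know of no earlier lower bound in this setting that grows with the complexity of the orbit.

This paper proves such a bound. Let $N$ be the number of equilibria, assumed nondegenerate. Let $h$ be the genus of the set of infinite interconnection, defined in Section 3; it equals one for any finite union of disjoint smooth closed curves. For every $t\ge 2$ we construct a knot $K_t$ with the following properties.

- Every radially unbounded sombrero with bounded critical set, for an orbit of type $K_t$, satisfies $N+2h\ge 2t-1$. No nondegeneracy of the energy and no detectability condition is required.
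- For $\dot x=u$ there are almost global designs with $N\le2t+1$, $h=1$, and with $N=1$, $h\le t+1$.
- The induction motor has orbits of type $K_t$ with arbitrarily small flux and speed ripple. A small change of field-oriented control (FOC) stabilizes them almost globally. However, a sombrero with $h=1$ and a compact sublevel set covering the ripple forces at least $t-1$ equilibria, when these are nondegenerate.

The lower bound uses the compression of level surfaces, as in thin position [10], and the Lusternik–Schnirelmann deformation argument. Assigning a large side to every small separation is the idea behind the tangles of [11], which were applied to knots in [12]. The design with one equilibrium follows the idea of the fitted diffeomorphisms of [13].

Section 2 collects background and Section 3 formulates the problem. Section 4 contains the lower bound and the two designs. Section 5 treats the induction motor, and Section 6 concludes.

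*Notation.* $S^3=\mathbb R^3\cup\{\infty\}$, and $\chi$ is the Euler characteristic. Surfaces are smooth, closed and embedded unless stated otherwise, and may be disconnected. For a surface $F$ with components $F_i$ we put $\|F\|:=\sum_i\max\{0,-\chi(F_i)\}$. A handlebody of genus $h$ is a ball with $h$ solid handles, possibly knotted.

## 2. Background on Sombreros and Knots

Consider a plant $\dot x=f(x)+g(x)u$ and a smooth feedback on an open set $\mathcal X\subset\mathbb R^3$. Let $\mathcal A$ be a closed orbit of the closed loop $\dot x=f_{\rm cl}(x)$. IDA-PBC seeks a factorization
$$f_{\rm cl}=(\mathcal J-\mathcal R)\nabla H,\qquad \mathcal J=-\mathcal J^\top,\quad \mathcal R=\mathcal R^\top\ge0. \tag{1}$$
We call a smooth function $H:\mathcal X\to[0,\infty)$ a *sombrero* if
$$H^{-1}(0)=\mathcal A,\qquad \dot H:=\nabla H^\top f_{\rm cl}\le0 .$$
It is *global* if $\mathcal X=\mathbb R^3$, $H$ is radially unbounded and its critical set is bounded.

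Wherever $\nabla H\neq0$, a sombrero satisfies (1) with the standard choice (see [14])
$$\mathcal J=\frac{f_{\rm cl}\nabla H^\top-\nabla Hf_{\rm cl}^\top}{|\nabla H|^2},\qquad \mathcal R=-\frac{\dot H}{|\nabla H|^2}\,I. \tag{2}$$
Local solutions of (1) can be glued with a partition of unity. The following converse is a routine consequence of theorems of Conley and Wilson.

**Lemma 1.** Let $f_{\rm cl}$ be smooth on $\mathbb R^3$ with a compact global attractor, and let $\mathcal A$ be asymptotically stable. Then there is a global sombrero with $\dot H<0$ at every point that is not chain recurrent.

*Proof.* By [15] there are countably many attractors $A_i$ such that every point that is not chain recurrent lies in the basin of some $A_i$ but not in $A_i$. Let $A_0$ be the global attractor and $A_1=\mathcal A$. By [16] each basin carries a smooth proper function $W_i\ge0$ that vanishes exactly on $A_i$ and has $\dot W_i<0$ elsewhere.

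Take a smooth $\kappa$ with $\kappa(0)=0$, $\kappa'>0$ on $[0,1)$ and $\kappa=1$ on $[1,\infty)$. Each $\kappa(W_i/j)$ extends smoothly to $\mathbb R^3$ by the value one. For rapidly decreasing weights $\varepsilon_{ij}>0$, the function $L=W_0+\sum_{i,j\ge1}\varepsilon_{ij}\kappa(W_i/j)$ is smooth and has the required decrease. It has a constant value $L_0$ on $\mathcal A$, and $L\ge L_0$ on the basin of $\mathcal A$. Take $H=L-L_0+(L_0+1)\kappa(W_1)$. ∎

The *tunnel number* of $\mathcal A$ is the least number of arcs that must be attached to $\mathcal A$ so that the complement in $S^3$ of a regular neighborhood of the result is a handlebody.

Put $E:=S^3\setminus\mathcal A$. Homology groups of subsets of $E$ always have coefficients in $\mathbb F_3$, twisted so that a loop acts by $(-1)^{\mathrm{lk}}$, where $\mathrm{lk}$ is its linking number with $\mathcal A$. By the Wirtinger presentation, the 1-cocycles of $\pi_1(E)$ are the Fox 3-colorings of $\mathcal A$, and the coboundaries are the constant colorings. Hence $\mathcal A$ has $3^{t+1}$ colorings if and only if $\dim H_1(E)=t$. If $t\geq1$, then $\pi_1(E)$ maps onto the symmetric group on three letters, so it is nonabelian.

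## 3. Problem Formulation

For a sombrero $H$, let $\Sigma$ be the closure in $\mathcal X$ of
$$\{x\mid \nabla H(x)=0,\ f_{\rm cl}(x)\ne0\}.$$
We call $\Sigma$ the *set of infinite interconnection*, since no factorization (1) is bounded near any of its points. It contains $\mathcal A$. Every critical point of $H$ is an equilibrium or belongs to $\Sigma$.

The *genus* $h$ of the design is the least integer $h\ge1$ with the following property. Every compact subset of $\Sigma\setminus\mathcal A$ on which $H$ is constant lies in the interior of a finite union of disjoint handlebodies in $E$, each of genus at most $h$. If there is no such integer, $h=\infty$.

We seek a relation between $h$ and the number of equilibria under the following conditions.

**Assumption 1.** The set $S^3\setminus\mathcal X$ is connected, and:

- **H1.** The closed loop has finitely many equilibria, each with invertible Jacobian.
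- **H2.** There are a ball or an unknotted solid torus $T$, with $\mathcal A\subset T\subset\mathcal X$, and a level $c^*>\max_TH$ such that $\{H\le c^*\}$ is compact.

Let $N_+$ and $N_-$ count the equilibria with positive and negative Jacobian determinant. Put $N:=N_++N_-$ and $n:=\max\{N_+,N_-\}$.

**Remark 1.** Condition H2 says that the region certified by the energy is larger than a thin knotted tube around the orbit. Every global sombrero satisfies it. We allow $\mathcal X\neq\mathbb R^3$ because FOC is undefined at zero flux.

**Remark 2.** The matrices chosen in [1] are singular on a whole surface through the orbit. The set $\Sigma$ records only the singularities that no choice of $\mathcal J$ and $\mathcal R$ removes. We have $h=1$ whenever $\Sigma\setminus\mathcal A$ fits in finitely many disjoint solid tori in $E$, regardless of their number and of the dynamics inside them.

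## 4. Main Results

The lower bound holds for the following orbits, whose existence is shown in Section 4.3.

**Assumption 2.** For some integer $t\ge2$:

- **H3.** $\mathcal A$ has $3^{t+1}$ Fox 3-colorings.
- **H4.** Every connected incompressible surface in $E$ of genus $\gamma$, with $1\le\gamma<t$, bounds a tubular neighborhood of $\mathcal A$.

### 4.1 Surfaces in the complement of the orbit

Assumption 2 holds throughout this subsection, and all surfaces lie in $E$. Call a connected set $B\subset E$ *full* if $\pi_1(B)\to\pi_1(E)$ is onto. By general position, a full open set stays full when a tubular neighborhood of a properly embedded arc is removed.

Write $\operatorname{rk}B$ for the rank of $H_1(B)\to H_1(E)$. A full set has $\operatorname{rk}B=t$ and $H_0(B)=0$.

For a surface $F$, put $e(F):=\dim H_0(F)$. Duality gives $\dim H_1(F)=2e(F)-\chi(F)$. Each component of $F$ bounds a compact submanifold of $E$. The coefficients are self-dual, so half of the first homology of that component dies in this submanifold. Therefore
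$$\operatorname{rk}F\le e(F)-\tfrac12\chi(F). \tag{3}$$
In particular, the rank of a connected surface is at most its genus.

**Lemma 2.** If every component of $F$ has genus less than $t$, then exactly one component of $E\setminus F$ is full.

*Proof.* Suppose two are full. Then both sides of some component $F_0$ are full, so every class in $H_1(E)$ is represented on both sides. By the Mayer–Vietoris sequence, it is represented on $F_0$. Thus $\operatorname{rk}F_0=t$, contradicting (3).

For existence, use induction on the sum of the squared genera of the components. Suppose a disc $D\subset E$ meets $F$ exactly in $\partial D$, and $\partial D$ bounds no disc in $F$. Compress $F$ along $D$ to obtain $F'$. By induction, $E\setminus F'$ has a full component. The surface $F$ lies in the union of $F'$ and the tube $D\times[-1,1]$. Removing this tube leaves the component full.

If there is no such disc, an innermost circle argument shows that every component of $F$ is a sphere or is incompressible in $E$. By Alexander's theorem and H4, each component bounds a ball in $E$ or a tubular neighborhood of $\mathcal A$. Call this its small side. The other side is full. A small side contains no full set, because $\pi_1(E)$ is nonabelian. Hence two small sides cannot cover $S^3$, and so they are nested or disjoint. The complement of the maximal small sides is a knot complement with finitely many disjoint balls removed. It is full. ∎

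**Lemma 3.** Let $\|F\|\le2t-4$. Let $Q_1,\dots,Q_k\subset E$ be disjoint annuli with $Q_i\cap F=\partial Q_i$, none of whose boundary circles bounds a disc in $F$. Then $E\setminus(F\cup\bigcup_i Q_i)$ has a full component.

*Proof.* We use induction on $k$; the case $k=0$ is Lemma 2. Let $B$ be the full component of $E\setminus F$. By Lemma 2, every full set that misses $\partial B$ lies in $B$. We may therefore assume that $F=\partial B$ and that all the annuli lie in $\overline B$.

Let $F_0$ be the union of the components of $F$ that meet $Q_1$. It contains no sphere. Let $W$ be a thin regular neighborhood of $F_0\cup Q_1$ in $\overline B$, and write $\partial W=F_0\sqcup F_0'$.

We claim that $W$ is not full. Otherwise $H_0(W)=0$, and
$$H_1(F_0)\to H_1(W)\to H_1(Q_1,\partial Q_1)\to H_0(F_0)\to0$$
is exact. The third term has dimension at most one, since an annulus is built from its boundary with one 1-cell and one 2-cell. Using (3),
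$$t=\operatorname{rk}W\le\operatorname{rk}F_0+1-e(F_0)\le1-\tfrac12\chi(F_0)\le t-1,$$
a contradiction.

The circles $\partial Q_i$ cut $F_0$ into pieces with $\chi\le0$. The surface $F_0'$ is assembled from copies of the same pieces and two annuli. Hence $F':=(F\setminus F_0)\cup F_0'$ has $\|F'\|=\|F\|$, and the shortened annuli $Q_i'=\overline{Q_i\setminus W}$, $i\ge2$, satisfy the hypotheses for $F'$. By induction, $E\setminus(F'\cup\bigcup_{i\ge2}Q_i')$ has a full component $C$.

By Lemma 2, $E\setminus(F\cup F_0')$ has a full component $B'$. It lies in $B$ and, by the claim, in $B\setminus W$. So $B'$ is the unique full component of $E\setminus F'$. Thus $C\subset B'$, and $C$ misses $F$ and all the $Q_i$. ∎

**Lemma 4.** If $F$ and $G$ are transverse surfaces with $\|F\|+\|G\|\le2t-4$, then $E\setminus(F\cup G)$ has a full component.

*Proof.* We use induction on the number of intersection circles. Suppose a component of $G\setminus F$ is a disc $D$. Surgery of $F$ along $D$ gives a surface $F'$ with $\|F'\|\le\|F\|$ and one intersection circle fewer. By induction, $E\setminus(F'\cup G)$ has a full component. Removing the two tubes $D\times[-1,0]$ and $D\times[0,1]$ leaves it full and makes it disjoint from $F\cup G$. The case of a disc in $F\setminus G$ is symmetric.

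Otherwise, all pieces of $F$ and $G$ adjacent to an intersection circle have $\chi\le0$. Near each circle, $F\cup G$ has the form $\{ab=0\}\times S^1$ in transverse coordinates $(a,b)$. Replace it by $\{ab=\varepsilon\}\times S^1$, and add the annulus $\{a=b,\ a^2\le\varepsilon\}\times S^1$.

This yields an embedded surface $S$ and a family of annuli. The surface is made of the same pieces as $F$ and $G$. Hence $\|S\|=\|F\|+\|G\|$, and no boundary circle of an annulus bounds a disc in $S$. The union of $S$ and the annuli has the same regular neighborhood as $F\cup G$. Lemma 3 finishes the proof. ∎

### 4.2 The lower bound

The dynamics enter only through the next lemma.

**Lemma 5.** Let Assumption 1 hold. Let $B\subset S^3$ be a connected open set bounded by a surface in $\mathcal X$ that contains no equilibrium. If $\nabla H$ points transversally into $B$ along $\partial B$, then $\|\partial B\|\le2n$.

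*Proof.* Give each equilibrium the weight $\operatorname{sign}\det(-Df_{\rm cl})$. Give the connected set $S^3\setminus\mathcal X$ the weight that makes the total zero. The negative weights then sum to $-n$.

Let $F_i$ be a component of $\partial B$, of genus $\gamma_i$, and let $Y_i$ be its side that does not contain $B$. The sets $Y_i$ are disjoint. Since $\dot H\le0$, the straight-line homotopy from $-f_{\rm cl}$ to $\nabla H$ has no zero on $F_i$.

If $Y_i\subset\mathcal X$, the Poincaré–Hopf theorem shows that $Y_i$ has weight $\chi(Y_i)=1-\gamma_i$. If not, the other side of $F_i$ lies in $\mathcal X$. As $\nabla H$ points into that side, its weight is $\gamma_i-1$, and again $Y_i$ has weight $1-\gamma_i$. Summing over the components with $\gamma_i\ge2$ gives $\sum(\gamma_i-1)\le n$. ∎

**Proposition 1.** Under Assumptions 1 and 2,
$$\max\{N_+,N_-\}+h\ge t. \tag{4}$$
If the sombrero is global, then
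$$N+2h\ge2t-1. \tag{5}$$

*Proof.* Suppose $n+h\le t-1$. Call a level $a\in(0,c^*)$ *low* if $S^3\setminus\{H\le a\}$ has a full component. Every level below a low level is low.

Small levels are low, because their sublevel sets lie in a tubular neighborhood of $\mathcal A$. Levels $a\ge\max_TH$ are not low, because $\pi_1(S^3\setminus T)$ is cyclic. So the supremum $c$ of the low levels lies in $(0,c^*)$. We find a low level above $c$ by crossing the critical set one handlebody at a time.

*Step 1: intermediate energies.* Cover the critical points on $H^{-1}(c)$ by the interiors of disjoint handlebodies $V_1,\dots,V_k\subset E$ of genus at most $h$, with $k\ge1$. To do so, use the definition of $h$, move the boundaries off the equilibria, and add small balls. Choose smooth functions $\rho_j\ge0$ with $\sum_j\rho_j=1$ and $\rho_j=1$ near $V_j$.

Choose $\delta>0$ with $[c-\delta,c+\delta]\subset(0,c^*)$ such that all critical points in the compact shell $\mathcal S=\{|H-c|\le\delta\}$ are interior to the $V_j$. Let $\lambda\ge0$ be a smooth cutoff supported in $(c-\delta,c+\delta)$ and equal to one on $[c-\delta/2,c+\delta/2]$. Let $\varphi$ be the time-one map of $\lambda(H)\nabla H$, extended by the identity. It is isotopic to the identity of $E$, so it preserves fullness. By compactness there is $\eta>0$ such that
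$$H(\varphi(x))\ge H(x)+\eta\quad\text{if } |H(x)-c|\le\delta/2 \text{ and } x\notin\textstyle\bigcup_j V_j. \tag{6}$$

For $0<\varepsilon<\min\{\delta,\eta\}/2$ define
$$H_j:=H-\varepsilon(\rho_1+\dots+\rho_j),\qquad j=0,\dots,k.$$
The gradients of the $\rho_j$ vanish on $\bigcup V_i$, and $|\nabla H|$ is bounded below on the rest of $\mathcal S$. Hence, for small $\varepsilon$,
$$\nabla H_j^\top\nabla H\ge\tfrac12|\nabla H|^2\quad\text{on }\mathcal S. \tag{7}$$

By Sard's theorem, choose $a\in(c-\varepsilon,c)$ that is a regular value of every $H_j$ and is not the value of any $H_j$ at an equilibrium. Put $U_j:=S^3\setminus\{H_j\le a\}$. The surface $\partial U_j$ lies in $\mathcal S$. It contains no critical point of $H$, since such a point would lie in some $V_i$ and be critical for $H_j$. By (7), $\nabla H$ points transversally into $U_j$, and $\varphi(U_j)\subset U_j$.

*Step 2: deformation.* We claim that
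$$\varphi(U_{j-1}\setminus V_j)\subset U_j. \tag{8}$$
It suffices to consider $x\in U_{j-1}\setminus V_j$ with $x\notin U_j$. Then $H_j(x)\le a<H_{j-1}(x)$. So $\rho_j(x)>0$, the point $x$ lies in no $V_i$, and $|H(x)-c|<\varepsilon$. By (6) and (7),
$$H_j(\varphi(x))\ge H_j(x)+\eta/2>a-\varepsilon+\eta/2>a .$$

*Step 3: crossing a handlebody.* Suppose $U_{j-1}$ has a full component $B$. Enlarge $V_j$ slightly to a handlebody $V$ of the same genus, with $\partial V$ transverse to $\partial B$. By Lemma 5,
$$\|\partial B\|+\|\partial V\|\le2n+2h-2\le2t-4 .$$
Lemma 4 gives a full component $C$ of $E\setminus(\partial B\cup\partial V)$. By Lemma 2, $C\subset B$. Since $\operatorname{rk}V\le h<t$, the set $C$ lies outside $V$. By (8), $U_j$ contains the full set $\varphi(C)$.

The set $U_0$ has a full component because $a<c$. By Step 3, so does $U_k=S^3\setminus\{H\le a+\varepsilon\}$. But $a+\varepsilon>c$. This contradiction proves (4).

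If the sombrero is global, a large sublevel set contains all equilibria and is a deformation retract of $\mathbb R^3$. The Poincaré–Hopf theorem gives $|N_+-N_-|=1$. Thus $N=2n-1$, and (5) follows. ∎

### 4.3 Orbits that satisfy the assumption

Let $\sigma_i$ be the standard generators of the braid group on $2t+2$ strands. Put $\alpha=\sigma_2\sigma_4\cdots\sigma_{2t}$ and $\beta=\sigma_1\sigma_3\cdots\sigma_{2t+1}$. Using a common divisor of the twist numbers to control a knot group is an idea found in [20].

**Proposition 2.** For $t\ge2$ and all sufficiently large $\ell$, the plat closure $K_t$ of $\alpha^3(\beta^6\alpha^6)^\ell$ is a knot that satisfies Assumption 2 and has tunnel number at most $t$.

*Proof.* The braids $\alpha^6$ and $\beta^6$ are pure, and the plat closure of $\alpha^3$ is a connected sum of trefoils. So $K_t$ is a knot. It has a presentation with $t+1$ bridges, so its tunnel number is at most $t$.

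A crossing acts on a pair of colors by $(a,b)\mapsto(2a-b,a)$, a map of order three over $\mathbb F_3$. Hence $K_t$ has as many colorings as the trivial link with $t+1$ components. This is H3.

For H4 we use two published results.

1. A plat with $m\ge3$ bridges and $p-1$ rows, all of whose twist numbers have absolute value at least three, has bridge distance $\lceil p/(2m-4)\rceil$ [17, Theorem 1.2].
2. An orientable surface $S$ in a knot exterior that is essential, meaning that it admits no compression, boundary compression or meridional compression, bounds the bridge distance by $2-\chi(S)$ [18, Theorem 5.1]. A knot of distance at least three is hyperbolic [18, Corollary 6.2].

The first result measures distance with curves and the second with arcs and curves. The two distances agree up to bounded multiplicative and additive errors; see [19, Lemma 2.2]. For $K_t$ the first equals $\lceil(\ell+1)/(t-1)\rceil$, so the second exceeds $2t$ for large $\ell$.

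Hyperbolicity gives H4 for tori. Suppose there is an incompressible surface of genus $\gamma$, with $2\le\gamma<t$. Compress it meridionally as long as possible. Each step cuts along an essential, nonperipheral curve, and preserves incompressibility and the total Euler characteristic. The process ends with a component $S$ such that $2-2\gamma\le\chi(S)<0$. An orientable incompressible surface with $\chi<0$ in a knot exterior is boundary incompressible. So $S$ is essential, and the distance is at most $2\gamma<2t$, a contradiction. ∎

The following consequence holds for any design method.

**Corollary 1.** Let a smooth vector field on $\mathbb R^3$ have a compact global attractor and an asymptotically stable closed orbit of type $K_t$. Suppose its chain recurrent set consists of finitely many closed orbits and finitely many nondegenerate equilibria, as for a Morse–Smale flow. Then it has at least $2t-3$ equilibria.

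*Proof.* For the sombrero of Lemma 1, the set $\Sigma$ lies in the union of the closed orbits. So $h=1$, and (5) applies. ∎

### 4.4 Two designs that nearly attain the bound

We first stabilize an arbitrary braid. Let $\mathbb D=\{z\in\mathbb R^2\mid |z|\le2\}$, and embed $S^1\times\mathbb D$ in $\mathbb R^3$ as a standard solid torus with angular coordinate $\phi$.

**Lemma 6.** For every knot type there is a smooth planar system $dz/d\phi=Z(\phi,z)$, $2\pi$-periodic in $\phi$, such that:

(a) $z^\top Z\le0$ for $|z|\ge2$, strictly when $\phi\in(\pi,2\pi)$;

(b) a closed orbit of the given type lies in $\{|z|<1\}$, is exponentially stable, and attracts almost every point of $S^1\times\mathbb D$;

(c) the complete trajectories in $S^1\times\mathbb D$ that it does not attract form a compact set $\Lambda$ of box dimension less than two.

*Proof.* Write $z=(x,y)$. By Alexander's braiding theorem, the knot is the closure of a braid on $q\ge2$ strands. Fix points $p_1<\dots<p_q$ in the interval $(-1,1)$ of the $x$-axis. For $\phi\in[0,\pi]$, let $Z$ generate an isotopy that moves these points along the braid. Take it supported in the open unit disc and stationary near both ends. Its final map $b=(b_1,b_2)$ permutes the $p_i$ cyclically.

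Choose regular values $s_i\in(p_i,p_{i+1})$ of $x\mapsto b_1(x,0)$. Choose a smooth function $v$ that vanishes only at the $p_i$ and $s_i$, with $v=p_i-x$ near $p_i$ and $v=x-s_i$ near $s_i$. Require also $|v|\le1$ on $[-1,1]$ and $v=-x$ outside this interval. For $\phi\in[\pi,2\pi]$ put
$$Z=\tau\,\mu(\phi)\,(v(x),-y).$$
Here $\mu$ is positive inside the interval, flat at its ends and has integral one, and $\tau$ is large. This gives (a). The period map is $\Pi=\Psi_\tau\circ b$, where $\Psi$ is the flow of $(v(x),-y)$.

Fix small open squares of half-side $d$ around the $p_i$. For large $\tau$, the map $\Pi$ sends each square into the next one in the cycle, as a contraction. This gives the exponentially stable orbit.

Consider an orbit $z_j=(x_j,y_j)$ of $\Pi$ in $\Pi(\mathbb D)$ that avoids the squares. Below, $C$ denotes constants independent of $\tau$. For large $\tau$ we have $|y_j|\le2e^{-\tau}<d$ and $p_1-d<x_j<p_q+d$. So each $x_j$ lies in one of the intervals $I_i=[p_i+d,p_{i+1}-d]$.

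On $I_i$, the flow of $v$ at time $-\tau$ fixes $s_i$ and has Lipschitz constant at most $Ce^{-\tau}$. Hence $|b_1(z_j)-s_i|\le Ce^{-\tau}$ when $x_{j+1}\in I_i$.

There are finitely many points $(x,0)\in\mathbb D$ at which $b_1$ equals some $s_i$, say $M$ of them. Surround them by disjoint small boxes. On each box we require $|\partial_xb_1|\ge1/C$, and that $b_1$ stay in a single interval $(p_i,p_{i+1})$. By compactness, for large $\tau$ every $z_j$ lies in a box.

Take two such orbits, and let $\Delta_j=|\Delta x_j|+|\Delta y_j|\le8$ be their distance. If they are in the same box at time $j$, then
$$|\Delta y_j|\le Ce^{-\tau}\Delta_{j-1},\qquad |\Delta x_j|\le C\big(e^{-\tau}\Delta_{j+1}+|\Delta y_j|\big).$$
Therefore $\Delta_j\le\theta\max\{\Delta_{j-1},\Delta_{j+1}\}$ with $\theta=Ce^{-\tau}$. If $\Delta y_j=0$, then $\Delta_j\le\theta\Delta_{j+1}$. Take $\tau$ so large that $\theta<M^{-2}$.

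Two complete orbits that visit the same boxes for $|j|<L$ have $\Delta_0\le8\theta^L$. So the section of $\Lambda$ at $\phi=0$ is covered by $M^{2L}$ sets of that diameter, and has box dimension less than one. This proves (c).

Two orbits that start on one horizontal line and visit the same boxes for $0\le j<L$ also have $\Delta_0\le8\theta^L$. So the compact set of unattracted points in $\Pi(\mathbb D)$ meets each horizontal line in length at most $8(M\theta)^L$, for every $L$. It is a null set by Fubini's theorem. Since $\Pi$ is a diffeomorphism, (b) follows. ∎

**Proposition 3.** Let $\mathcal A\subset\mathbb R^3$ be a smooth simple closed curve of tunnel number at most $t$, and consider $\dot x=u$. There are two smooth feedbacks that make $\mathcal A$ an exponentially stable closed orbit attracting almost every initial state. Both have only hyperbolic equilibria and admit a global sombrero. Moreover:

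- **P1.** The first has $N\le2t+1$ and $h=1$, with $\mathcal J,\mathcal R$ smooth off $\mathcal A$.
- **P2.** The second has $N=1$ and $h\le t+1$, with $\mathcal J,\mathcal R$ smooth off a compact set of dimension less than two.

For $K_t$, both designs therefore satisfy $2t-1\le N+2h\le2t+3$.

*Proof.* P1 is classical handle theory. Let $t'\le t$ be the tunnel number. Then $S^3$ is obtained from a tubular neighborhood of $\mathcal A$ by attaching $t'$ one-handles, $t'+1$ two-handles and a three-handle centered at infinity. This gives a radially unbounded $H$ that equals $|z|^2$ in tubular coordinates $(\phi,z)$ near $\mathcal A$. Its other critical points are $2t'+1$ nondegenerate saddles.

Take $f_{\rm cl}=-\nabla H+\lambda\,\partial_\phi$, where $\lambda$ is a cutoff equal to one near $\mathcal A$ and supported in the tube. Then $\dot H=-|\nabla H|^2$. So $\mathcal A$ is exponentially stable and attracts every point outside the stable manifolds of the saddles. Use $(\mathcal J,\mathcal R)=(0,I)$ near the saddles and (2) elsewhere.

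For P2, use cylindrical coordinates and start from
$$\dot r=r(1-r^2),\qquad\dot\phi=1,\qquad\dot x_3=-x_3 .$$
The only equilibrium is a hyperbolic saddle at the origin. Put $z=5(r-1,x_3)$. Off the axis, $|z|$ decreases strictly to zero. On $|z|\le3$, replace the field by $\dot\phi=1$, $\dot z=Z(\phi,z)$ from Lemma 6. Interpolate convexly on $3\le|z|\le4$.

On the shell $2\le|z|\le4$, the function $|z|$ is nonincreasing, and it decreases strictly during each revolution. So every trajectory off the axis enters $\{|z|\le2\}$, and Lemma 6 gives almost global convergence. A compactly supported diffeomorphism carries the resulting orbit to the given curve, so we may call this orbit $\mathcal A$. The chain recurrent set lies in $\{0\}\cup\mathcal A\cup\Lambda$. Lemma 1 gives a global sombrero with $\dot H<0$ off this union.

Add to $H$ a small positive multiple of $x_3^2-r^2$, cut off near the origin. The preceding properties persist, and now $\dot H\le-\varepsilon|x|^2$ near the origin for some $\varepsilon>0$. This forces $\nabla H(0)=0$. Write $f_{\rm cl}=A(x)x$ and $\nabla H=S(x)x$ there. The symmetric part of $S^\top A$ is negative definite near the origin. So $\mathcal J-\mathcal R=AS^{-1}$ is a smooth local solution of (1). Together with (2), this gives smooth matrices off $\mathcal A\cup\Lambda$.

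It remains to bound $h$. Let $\Gamma\subset\mathbb R^3$ be the union of the tunnels. The difference set $\Lambda-\Gamma$ has box dimension less than three. Hence arbitrarily small translations move $\Gamma$ off $\Lambda$. Cutting off such a translation near $\mathcal A$ gives tunnels disjoint from $\Lambda$. The complement of a thin regular neighborhood of $\mathcal A$ and these tunnels is a handlebody in $E$ of genus at most $t+1$. It contains $\Lambda$ in its interior, so $h\le t+1$. ∎

### 4.5 Discussions

**Remark 3.** Condition H4 cannot be dropped. The connected sum of $t$ trefoils satisfies H3 and has tunnel number $t$. By [9], it is an attracting orbit of a Morse–Smale flow on $S^3$ without equilibria. Split a repelling orbit into a source and a saddle, and put the source at infinity. Lemma 1 then gives $N=h=1$. For this knot, additional curves of infinite interconnection save $2t$ equilibria compared with P1. For $K_t$ they save at most four.

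**Remark 4.** Condition H2 cannot be dropped either. Every exponentially stable closed orbit has a Lyapunov function on a thin tube [21], and this is a sombrero with $N=0$ and $\Sigma=\mathcal A$. The obstruction appears only when the certified region is enlarged.

## 5. Induction Motor Example

### 5.1 Model and control objective

The unloaded current-fed motor studied in [1] is
$$\dot\psi=-R\psi+\omega\mathbb J\psi+Ru,\qquad\dot\omega=u^\top\mathbb J\psi,$$
where $\psi\in\mathbb R^2$ is the rotor flux, $\omega$ is the speed, $R>0$, and $\mathbb J$ is the rotation by $\pi/2$. With $\psi=r(\cos\phi,\sin\phi)^\top$ and $u=e^{\mathbb J\phi}(i_d,i_q)^\top$, it reads
$$\dot r=R(i_d-r),\qquad\dot\phi=\omega+Ri_q/r,\qquad\dot\omega=ri_q. \tag{9}$$

Fix references $\beta_\star,\omega_\star>0$ and a gain $k>0$. FOC is the feedback $i_d=\beta_\star$, $i_q=k(\omega_\star-\omega)/\beta_\star$. It is shown in [1] to be a sombrero design for the core circle of the unknotted solid tori
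$$T_\varepsilon:=\{(r-\beta_\star)^2+(\omega-\omega_\star)^2\le\varepsilon^2\}.$$
We now ask for a periodic motion inside $T_\varepsilon$, that is, with ripple at most $\varepsilon$. We also ask that the energy certify flux and speed errors of that same size.

### 5.2 Orbits with small ripple

**Proposition 4.** Fix $t\ge2$. For every sufficiently small $\varepsilon>0$ there is a closed curve $\mathcal A\subset T_\varepsilon$ with the following properties.

- **P3.** Some smooth feedback on $\{\psi\ne0\}$ has no equilibrium and makes $\mathcal A$ an exponentially stable closed orbit attracting almost every initial state. It equals FOC outside $T_{4\varepsilon}$ and differs from FOC by $O(\varepsilon)$ inside.
- **P4.** Consider any smooth feedback on $\mathbb R^3$ or on $\{\psi\neq0\}$ that has the closed orbit $\mathcal A$ and satisfies H1. Consider any sombrero that satisfies H2 with $T=T_\varepsilon$. Then there are at least $t-h$ equilibria, each with zero speed or zero flux.
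- **P5.** If, in addition, $\{H\le c^*\}$ lies in the operating range $\{\psi\ne0,\ \omega>0\}$, then $h\ge t$. In particular, $\Sigma$ is not a finite union of disjoint smooth closed curves.

*Proof.* Take $Z=(Z_1,Z_2)$ from Lemma 6 for the knot $K_t$, and put $z=(r-\beta_\star,\omega-\omega_\star)/\varepsilon$. On $T_{4\varepsilon}$ define
$$\Omega=\frac{\omega}{1-\varepsilon RZ_2/r^2},\qquad i_d=r+\frac{\varepsilon\Omega Z_1}{R},\qquad i_q=\frac{\varepsilon\Omega Z_2}{r}.$$
For small $\varepsilon$, this feedback is smooth and within $O(\varepsilon)$ of FOC. Substitution in (9) gives $\dot\phi=\Omega>0$ and $dz/d\phi=Z$.

Use this feedback on $|z|\le3$, use FOC on $|z|\ge4$, and interpolate convexly in between. Under FOC, $|z|$ decreases strictly to zero. On $T_{4\varepsilon}$ we have $\dot\phi=\omega_\star+O(\varepsilon)>0$. So there is no equilibrium. As in Proposition 3, every trajectory enters $T_{2\varepsilon}$, and Lemma 6 gives P3.

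Propositions 1 and 2 give $N\ge t-h$. By (9), an equilibrium with $r\ne0$ has $i_q=0$, and hence $\omega=0$. This proves P4.

For P5, take the operating range as $\mathcal X$. Its complement in $S^3$ is connected, and it contains no equilibrium. So (4) gives $h\ge t$. ∎

## 6. Concluding Remarks

For the fully actuated plant in three dimensions, sombrero energy shaping extends to an almost global design for every smooth closed orbit. For the orbits $K_t$ and any plant, a global design with nondegenerate equilibria needs many equilibria or a set of infinite interconnection of large genus. For $\dot x=u$, the least value of $N+2h$ lies between $2t-1$ and $2t+3$.

Three questions remain open.

- What is the exact additive constant?
- Which intermediate pairs $(N,h)$ occur? We have shown near sharpness only at the two extremes.
- Can underactuation produce a similar bound for planar orbits or in higher dimensions? Our argument depends on knotting and says nothing about those cases.

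## References

[1] B. Yi, R. Ortega, D. Wu and W. Zhang, Orbital stabilization of nonlinear systems via Mexican sombrero energy shaping and pumping-and-damping injection, arXiv:1903.04070, 2019.

[2] H. Sandberg, K. Hassan and H. Wu, Singular port-Hamiltonian systems beyond passivity, arXiv:2602.10855, 2026.

[3] O. M. Brook, A. Wynn and U. Fasel, Neural energy pumping-damping: Underactuated orbital stabilisation with approximate matching, arXiv:2612.03669, 2026.

[4] W. Yao, B. Lin, B. D. O. Anderson and M. Cao, Topological analysis of vector-field guided path following on manifolds, *IEEE Trans. Automatic Control*, vol. 68, 2023.

[5] M. D. Kvalheim and D. E. Koditschek, Necessary conditions for feedback stabilization and safety, arXiv:2106.00215, 2021.

[6] J. J. Sánchez-Gabites, Using an invariant knot of a flow to find additional invariant structure, arXiv:2403.18805, 2024.

[7] M. Lipton, A lower bound on critical points of the electric potential of a knot, arXiv:1908.01942, 2019.

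[8] J. W. Morgan, Non-singular Morse–Smale flows on 3-dimensional manifolds, *Topology*, vol. 18, 1979.

[9] M. Wada, Closed orbits of non-singular Morse–Smale flows on $S^3$, *J. Math. Soc. Japan*, vol. 41, pp. 405–413, 1989.

[10] M. Scharlemann and A. Thompson, Thin position for 3-manifolds, *Contemp. Math.*, vol. 164, 1994.

[11] N. Robertson and P. D. Seymour, Graph minors X: Obstructions to tree-decomposition, *J. Combin. Theory B*, vol. 52, 1991.

[12] C. Lunel and A. de Mesmay, A structural approach to tree decompositions of knots and spatial graphs, *Symposium on Computational Geometry*, 2023.

[13] M. Shub and D. Sullivan, Homology theory and dynamical systems, *Topology*, vol. 14, 1975.

[14] R. I. McLachlan, G. R. W. Quispel and N. Robidoux, Unified approach to Hamiltonian systems, Poisson systems, gradient systems, and systems with Lyapunov functions or first integrals, *Phys. Rev. Lett.*, vol. 81, 1998.

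[15] C. Conley, *Isolated Invariant Sets and the Morse Index*, American Mathematical Society, 1978.

[16] F. W. Wilson, Smoothing derivatives of functions and applications, *Trans. Amer. Math. Soc.*, vol. 139, 1969.

[17] J. Johnson and Y. Moriah, Bridge distance and plat projections, *Algebr. Geom. Topol.*, vol. 16, 2016; arXiv:1312.7093.

[18] D. Bachman and S. Schleimer, Distance and bridge position, *Pacific J. Math.*, vol. 219, 2005; arXiv:math/0308297.

[19] H. Masur and Y. Minsky, Geometry of the complex of curves II: Hierarchical structure, *Geom. Funct. Anal.*, vol. 10, 2000.

[20] M. Lustig and Y. Moriah, Generalized Montesinos knots, tunnels and $\mathcal N$-torsion, *Math. Ann.*, vol. 295, 1993.

[21] J. Hauser and C. C. Chung, Converse Lyapunov functions for exponentially stable periodic orbits, *Systems & Control Letters*, vol. 23, pp. 27–34, 1994.
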